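# How Much Dependence Can Indirect Heteroskedasticity Create? Complete Constraints and Consequences for Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear causal model with Gaussian noise of parent-dependent variance, a variable inherits heteroskedasticity from its ancestors. We ask which joint distributions this indirect heteroskedasticity can produce. Up to closure, they are exactly the laws that satisfy Jensen's inequality for all separately convex functions. Two variables with no linear connection can thus nearly determine each other, yet they obey a Bell-type bound on weighted correlations with sharp constant 25/17. We then show that, with two conditioning variables, no uniformly valid conditional independence test has more local power than unweighted partial correlation with robust standard errors, even given correct expert knowledge. Finally, if hidden variables confound only the variances, the linear causal graph is generically identifiable from three or more variables, but not from two.

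## 1 Introduction

Partial correlation is the standard conditional independence (CI) test in linear causal discovery, and it is sensitive to non-constant noise variance. Günther, Ninad, Wahl and Runge (2022) describe such data by a linear structural causal model (SCM) in which each Gaussian noise term is scaled by a function of a parent or of the sampling index. Their test, ParCorr-WLS, asks an expert what drives each variance and replaces ordinary least squares (OLS) by weighted least squares (WLS).

The main obstacle they identify is *indirect* heteroskedasticity, which arises at an ancestor of a tested variable and is not covered by the expert's answer. They suggest that a different weighting scheme might overcome it. This raises an earlier question: what can indirect heteroskedasticity do to a joint distribution at all? One might expect it only to rescale residuals. One might also expect that, with enough ancestors, it can produce every uncorrelated law. Both expectations are wrong.

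**The contributions** of this work are:

- a complete description of the closure of the attainable laws (Theorem 1);
- a sharp inequality for weighted partial correlations (Theorem 2);
- the exact local power envelope for CI testing, which leaves no gain from weighting (Theorem 3);
- the number of variables needed to generically orient edges (Theorem 4).

## 2 Related Work

Identifiability results for heteroskedastic causal models mostly assume that all variables are observed (Immer et al., 2023; Xia et al., 2026). The distinction between mean and variance graphs appears in Chikahara (2026).

The closest work on dependent errors is Mesters et al. (2026). They assume that later errors have conditional mean zero given earlier ones. Zou et al. (2026), extending Lewbel (2012), assume that products of errors are uncorrelated with auxiliary variables. Both postulate constraints on the errors, whereas we derive all constraints from the SCM. Inequality constraints for hidden-variable models have been studied mainly for discrete data (Wolfe et al., 2019; Sachs et al., 2026).

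The duality between separately convex functions and martingales that move one coordinate at a time is classical (Burkholder, 1984; Aumann and Hart, 1986; Pedregal, 1993). The associated laws are called *laminates*. What is new in Theorem 1 is that Gaussian SCMs with one variance driver per node generate all of them. Theorem 2 uses Burkholder's function and a staircase construction as in Boros et al. (2013). We have not found the inequality itself in the literature.

Romano and Wolf (2017) show that WLS with robust standard errors is valid when the regression is linear. Shah and Peters (2020) show that CI tests valid over all continuous distributions have no power. Theorem 3 adapts their idea of hiding information in a conditioning variable. Here the mechanisms must remain linear and Gaussian, and the resulting envelope is nontrivial. It coincides with the classical efficiency bound for an unconditional moment (Chamberlain, 1987).

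## 3 Problem setting

### 3.1 Heteroskedastic models with background variables

Following Günther et al., consider a finite directed acyclic graph with assignments

$$X^v=\sum_{u\in Pa(v)}b_{vu}X^u+e_v,\qquad e_v=h_v(H^v,t)\,N_v. \tag{1}$$

The $N_v$ are independent standard normal, the *drivers* $H^v$ are among the parents, and $0<\mathbb E e_v^2<\infty$. We pool over the sampling index $t$ by treating it as random and independent of the noise. A driver may have linear coefficient zero. The *mean graph* consists of the edges with $b_{vu}\ne0$.

Call the SCM *simple* if each $h_v$ depends on at most one parent and not on $t$, is Lipschitz, and lies between two positive constants. Simple SCMs meet the single-driver requirement in Assumption 1 of Günther et al. Their running example, with driver $Z$, is

$$X=aZ+cE+h_X(Z)N_X,\qquad Y=bZ+cE+h_Y(Z)N_Y, \tag{2}$$

where $Z$ and $E$ are independent standard normal.

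Let $\mathbf X=(X^1,\dots,X^d)$ be the variables under study. The other nodes are *background*, either because they are hidden or because a test does not use them. Eliminating them gives

$$\mathbf X=B\mathbf X+\varepsilon,\qquad \varepsilon=\sum_v a_ve_v, \tag{3}$$

with $B$ acyclic. For a studied node, $a_v$ is a coordinate vector. For a background node, $a_v$ is supported on the studied nodes that $v$ reaches by directed mean-graph paths through the background.

Let $\mathcal F$ be a family of subsets of $\{1,\dots,d\}$ containing all singletons (compare Evans, 2016). The SCM has *pattern* $\mathcal F$ if each of these reached sets lies in a member of $\mathcal F$. The family $\mathcal F_0$ of singletons means that there is no linear confounding. Dependence through variances is never restricted.

### 3.2 Effects of indirect heteroskedasticity on residuals

A function $f:\mathbb R^d\to\mathbb R$ is *$\mathcal F$-convex* if it is convex on every line whose direction is supported in a member of $\mathcal F$. For $\mathcal F_0$, this means convex in each coordinate separately. A law $P$ with finite mean is an *$\mathcal F$-laminate* if

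$$\int f\,dP\ \ge\ f(0) \tag{4}$$

for all Lipschitz $\mathcal F$-convex $f$. All proofs are in the Supplement.

**Effect 1.** *Suppose a set $\mathbf Z$ d-separates $X$ and $Y$ in the mean graph. Then the law of the population OLS residuals $(r_X,r_Y)$ given $\mathbf Z$ is an $\mathcal F_0$-laminate.*

These constraints still allow very strong dependence.

**Effect 2.** *Simple SCMs with $B=0$ and no linear confounding can approximate the uniform law on $(1,3),(3,-1),(-1,-3),(-3,1)$, under which each variable determines the other.*

## 4 Complete constraints, CI testing and causal discovery

### 4.1 The attainable distributions

Write $W_p$ for the Wasserstein distance of order $p\ge1$.

**Theorem 1.** *For a law $P$ on $\mathbb R^d$ with finite $p$th moment, the following are equivalent.*

1. *$P$ is a $W_1$-limit of laws of $\varepsilon$ in SCMs with pattern $\mathcal F$.*
2. *$P$ is an $\mathcal F$-laminate.*
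3. *$P$ is a $W_p$-limit of laws of $\varepsilon$ in simple SCMs with pattern $\mathcal F$, any prescribed acyclic $B$, and homoskedastic studied nodes.*

*In this case (4) holds for every $\mathcal F$-convex $f$ with $|f(x)|=O(1+|x|^p)$.*

In item 3, an expert would correctly report that none of the studied nodes is directly heteroskedastic. The theorem also determines which moment equations survive.

**Corollary 1.** *A continuous function $g$ of polynomial growth satisfies $\mathbb Eg(\varepsilon)=0$ in all simple SCMs with pattern $\mathcal F_0$ if and only if it is a linear combination of the products $\prod_{i\in I}x_i$, $I\neq\emptyset$.*

For a pair of residuals, zero means and zero unweighted correlation are therefore the only such equations. Weighted correlations are constrained by inequalities instead. Define

$$\rho_w=\frac{\mathbb E[w\,r_Xr_Y]}{\sqrt{\mathbb E[w\,r_X^2]\,\mathbb E[w\,r_Y^2]}}.$$

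**Theorem 2.** *In the setting of Effect 1, suppose the residuals have finite fourth moments and $\mathbb E r_X^2r_Y^2>0$. Then*

$$\rho_{r_X^2}^2+\rho_{r_Y^2}^2\le\frac{25}{17}. \tag{5}$$

*No smaller constant is valid, even for simple SCMs with $\mathbf Z=\emptyset$.*

For comparison, the left side is $0$ in model (2) with $c=0$. It is at most $1$ if one residual has conditional mean zero given the other. Over all uncorrelated pairs its supremum is $2$ (Section 5).

### 4.2 The power envelope for CI testing

Fix simple $h_X,h_Y$ and put $G=h_X(Z)^2h_Y(Z)^2$. Let $P_\theta$ be the law of $(X,Y,Z,T)$ under (2) with $c^2=\theta$, where $T$ is an unrelated standard normal variable. We test $X\perp Y\mid Z,T$ from $n$ independent observations.

**Assumption 1 (Null hypothesis).** *The variables belong to a simple SCM in which $\{Z,T\}$ d-separates $X$ and $Y$ in the full graph. The driver of both $X$ and $Y$ is $Z$, and $Z,T$ are homoskedastic. Moreover,*

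$$\mathbb E|(X,Y,Z,T)|^8\le M,\qquad \lambda_{\min}\operatorname{Cov}(Z,T)\ge1/M,\qquad \mathbb Er_X^2r_Y^2\ge1/M. \tag{6}$$

Let $\mathcal H$ be this class of laws, with $M$ large enough that $P_0$ satisfies (6) strictly. Conditional independence holds throughout $\mathcal H$. The expert knowledge is correct and is the same under the null and the alternative.

**Theorem 3.** *Let $0<\alpha<1$ and $s>0$. If tests $\varphi_n$ satisfy $\limsup_n\sup_{\mathcal H}\mathbb E\varphi_n\le\alpha$, then*

$$\limsup_n\ \mathbb E_{P_{s/\sqrt n}}\varphi_n\le\Phi\!\left(\frac{s}{\sqrt{\mathbb EG}}-z_{1-\alpha}\right).$$

*The test on OLS residuals that rejects when $\sum\hat r_X\hat r_Y>z_{1-\alpha}(\sum\hat r_X^2\hat r_Y^2)^{1/2}$ satisfies the level condition and attains the bound.*

Standardizing the residuals by $h_X$ and $h_Y$ gives the noncentrality $s\,\mathbb EG^{-1/2}$, which is strictly larger unless $G$ is constant. Any test that keeps part of this gain loses uniform level on $\mathcal H$, however it estimates weights or standard errors.

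### 4.3 Extension to causal discovery

Call an acyclic matrix $B'$ *compatible* with the data if $(I-B')\mathbf X$ has an $\mathcal F_0$-laminate law. By Theorem 1, this says that models with coefficients $B'$ and no linear confounding fit arbitrarily well. Let $\mathcal T$ be the space of symmetric 3-tensors whose entries with three distinct indices vanish.

**Theorem 4.**

*(a) Let $d\ge3$, and fix $B$ and positive error variances. Under pattern $\mathcal F_0$, the finite third-moment tensors of $\varepsilon$ lie in $\mathcal T$ and fill a neighbourhood of zero there. Outside a finite union of proper subspaces of $\mathcal T$, the only compatible matrix is $B$.*

*(b) Let $d=2$. For each $R>0$ there is $\delta>0$ with the following property. Suppose $\mathbf X$ is centered and its whitened density differs from the standard normal density by at most $\delta$, and only within radius $R$. Then the regressions in both causal orders are compatible.*

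Part (a) needs no faithfulness. It uses neither the one-sided moment conditions of Mesters et al. nor auxiliary variables known to be exogenous. Unlike Zou et al., it excludes linear confounding.

## 5 Examples

Both examples are exact computations.

**A false positive with six nodes.** Let $U,V$ be independent standard normal, let $h^2(x)=1+\frac12\sin x$, and set

$$Z_1=U+h(U)N_1,\qquad X=U+Z_2+k(Z_2)N_X,$$
$$Z_2=V+h(V)N_2,\qquad Y=V+Z_1+k(Z_1)N_Y.$$

Then $X\perp Y\mid Z_1,Z_2$. The normal equations show that the population WLS residual of $X$, with weights $k(Z_2)^{-2}$, is $U-Z_1/2+k(Z_2)N_X$. The residual of $Y$ is symmetric. After division by $k$, their covariance is

$$\left(\mathbb E\,\frac{U-Z_1/2}{k(Z_1)}\right)^2.$$

Since $\mathbb E[(U-Z_1/2)Z_1^2]=-\frac14e^{-1/2}$, this is positive for $1/k(z)=1+\min(z^2,L)$ with $L$ large. The weighted test with the true scales therefore rejects with probability tending to one. The regression on $Z_1,Z_2$ is nonlinear here, so the example lies outside the regression model behind the consistency theorem of Günther et al.

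**Linear confounding at zero correlation.** Let $X=E_1+E_2$ and $Y=E_1-E_2$. Take $E_1,E_2$ independent, centered and of unit variance, with $E_2$ Gaussian and $\mathbb EE_1^4=\kappa$. The correlation is zero, but the left side of (5) equals

$$\frac{2(\kappa-3)^2}{(\kappa+1)(\kappa+9)}.$$

This exceeds $25/17$ for $\kappa\ge51$ and tends to $2$. Such data cannot be explained through variances alone.

## 6 Discussion and Outlook

The main **strength** of the description is completeness. Inequalities (4) hold for every background, and they imply every other closed constraint.

The main **limitation** is that the constructions use an unbounded number of background nodes, with no common bound on the Lipschitz constants or variance ratios. Theorem 3 also concerns only tests that see $(X,Y,Z,T)$, and its proof needs the second conditioning variable. It does not rule out gains under uniform smoothness or from observing the upstream drivers.

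**Future work** could determine the best constant in (5) for a bounded background. For practice, the results indicate that weighting needs knowledge of what lies upstream of the tested variables, in addition to their own drivers.

## A Supplement

### A.1 Proof of Theorem 1 and Corollary 1

Consider a finite rooted binary tree. Each inner vertex $\tau$ carries a direction $a_\tau$, possibly zero, supported in a member of $\mathcal F$. It also carries an independent centered variable $\xi_\tau$ with two nonzero values. A walk starts at the root with position $0$. At $\tau$ it moves by $a_\tau\xi_\tau$ and passes to the child selected by $\xi_\tau$. Let $\mathcal L$ be the set of laws of the final position. It is convex, since two trees can be joined under a root with direction zero.

The first lemma is the classical duality. We prove it in the form needed here.

**Lemma 1.** *An $\mathcal F$-laminate $P$ with finite $p$th moment satisfies (4) for all $\mathcal F$-convex $f$ with $|f|\le C(1+|x|)^p$, and it lies in the $W_p$-closure of $\mathcal L$.*

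*Proof.* Finite separately convex functions are locally Lipschitz (Dacorogna, 2008, Theorem 2.31). For $R\ge1$ put

$$k_R(x)=2C(1+3R)^p\,(|x|-2R)/R.$$

Let $f_R=\max(f,k_R)$ for $|x|\le3R$, and $f_R=k_R$ elsewhere. Then $f_R=f$ for $|x|\le R$ and $f_R=k_R$ for $|x|>5R/2$. Hence $f_R$ is Lipschitz and $\mathcal F$-convex. Also $|f_R|\le C'(1+|x|)^p$ uniformly in $R$. Dominated convergence gives (4) for $f$.

Now let $g$ be continuous with $|g|\le C(1+|x|)^p$, and put

$$f(x)=\inf_{Q\in\mathcal L}\int g(x+y)\,Q(dy)\le g(x).$$

Joining two trees under a new root shows that $f$ satisfies the convexity inequality on every admissible line. If $f(x)=-\infty$, the same holds on all coordinate lines through $x$, and hence everywhere. Otherwise $f$ is finite, and

$$f(0)\le2^{-d}\sum_{\pm}f(\pm x_1,\dots,\pm x_d)$$

turns its upper growth bound into a lower one, so (4) applies. In both cases,

$$\int g\,dP\ge f(0)=\inf_{Q\in\mathcal L}\int g\,dQ.$$

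By the Hahn–Banach theorem, $P$ is in the closure of $\mathcal L$ for the topology generated by these $g$. This is the $W_p$ topology (Villani, 2009, Theorem 6.9). ∎

**Lemma 2.** *Let $T$ take finitely many values, let a tree be given for each value, and let $\Xi$ be the final position on the tree selected by $T$. For every $\delta>0$ there is a finite block of simple nodes, whose only outside parent is $T$, with output $\Psi(T)=\sum_\tau a_\tau S_\tau$ for certain nodes $S_\tau$, such that:*

1. *$\|\Psi(T)-\Xi\|_p\le\delta$ under a suitable coupling;*
2. *in the mean graph, $T$ reaches no $S_\tau$, and each new node reaches at most one;*
3. *$\|\Psi(T_1)-\Psi(T_2)\|_p\le L_\delta\|T_1-T_2\|_p$ for all inputs independent of the block's noise.*

*If $T$ is constant, no outside parent is needed.*

*Proof.* We first approximate $\mathbf 1\{A=a\}\xi$, where $A$ is a finitely valued input and $\xi$ is centered with values $l<0<u$. Choose a Lipschitz $h$ that is positive on $(l,u)$ and zero elsewhere. Let $dU=h(U)\,dW$ with $U_0=0$, for a new Brownian motion $W$.

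The process $U$ is a martingale in $[l,u]$, so it converges almost surely and in $L^p$. Its quadratic variation is finite, which forces $h(U_\infty)=0$. Thus $U_\infty$ is centered with values in $\{l,u\}$, and we take it as $\xi$.

Starting from $S_0=0$, introduce the nodes

$$D_j=S_j+\Lambda A,\qquad S_{j+1}=S_j+\sqrt\Delta\,h(D_j-\Lambda a)N_j,\qquad 0\le j<J.$$

Here the $N_j$ are the normalized increments of $W$ over steps of length $\Delta$. Choose $\Lambda$ so that $\Lambda|a'-a|>u-l$ for all other values $a'$ of $A$.

If $A\ne a$, every $S_j$ is zero. If $A=a$, the recursion is the Euler scheme for $U$. For Lipschitz coefficients this scheme converges in $L^p$ on bounded time intervals (Kloeden and Platen, 1992). So $S_J$ approximates $\mathbf 1\{A=a\}\xi$ arbitrarily well. Induction on $j$ shows that $S_J$ is $L^p$-Lipschitz in its input, because $N_j$ is independent of the earlier nodes.

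For the trees, put $m_\tau=\mathbf 1\{\tau\text{ is visited}\}\xi_\tau$. A root is visited exactly when $T$ has a given value. Any other vertex $\tau$ is visited exactly when $m_{\tau'}$ has a given nonzero value, where $\tau'$ is its parent. Use the construction above for each $\tau$, call its last node $S_\tau$, and supply $S_{\tau'}$ in place of $m_{\tau'}$.

If this part has accuracy $\delta_\tau$ on exact input and Lipschitz constant $L_\tau$, then

$$\|S_\tau-m_\tau\|_p\le\delta_\tau+L_\tau\|S_{\tau'}-m_{\tau'}\|_p.$$

Choosing the accuracies from the leaves to the roots gives item 1. Item 2 holds because the nodes $D_j$ have no children in the mean graph. Item 3 follows by composition.

Finally, add a small constant to every scale function, including those of the $D_j$. This makes the block simple, preserves items 2 and 3, and changes the output arbitrarily little in $L^p$. ∎

*Proof of Theorem 1.* (1 ⇒ 2) In a topological order, the partial sums of $\sum a_ve_v$ form a martingale whose steps have admissible directions. Conditional Jensen gives (4) for Lipschitz $f$, and this passes to $W_1$-limits.

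(2 ⇒ 3) Approximate $P$ by a tree law using Lemma 1, and simulate that law using Lemma 2. Give $S_\tau$ the coefficient $a_{\tau,i}$ in the equation of $X^i$, and give $X^i$ a small homoskedastic noise. Item 2 ensures pattern $\mathcal F$. No background node has a studied parent, so $B$ is arbitrary.

The implication 3 ⇒ 1 is immediate, and the last claim is part of Lemma 1. ∎

*Proof of Corollary 1.* If $g$ is such a combination, both $g$ and $-g$ are separately convex and vanish at zero, so (4) gives $\mathbb Eg=0$.

Conversely, by Theorem 1, $g$ integrates to zero against every law in $\mathcal L$. In particular $g(0)=0$. Every point $x$ is the position at a leaf of some tree. Splitting that leaf along a coordinate line shows that $g$ is affine on the line. So $g$ is affine in each coordinate separately. ∎

### A.2 Proof of Effects 1 and 2

*Effect 1.* The $e_v$ are uncorrelated, so the covariance matrix is that of a homoskedastic Gaussian model on the mean graph. Let $A$ consist of $X,Y,\mathbf Z$ and their ancestors in that graph.

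By the moralization criterion for d-separation, $A\setminus\mathbf Z$ splits into $V_1\ni X$ and $V_2\ni Y$ such that no node of $A$, together with its mean-graph parents, meets both parts. Then $\mathbf Z$ d-separates $V_1$ from $V_2$. Hence $r_X$ is uncorrelated with the variables in $V_2\cup\mathbf Z$, and $r_Y$ with those in $V_1\cup\mathbf Z$.

Each $e_v$ with $v\in A$ lies in the span of one of these two sets, so it is orthogonal to at least one residual. These $e_v$ form an orthogonal basis of the span of the variables in $A$. Thus $(r_X,r_Y)=\sum a_ve_v$ with every $a_v$ on a coordinate axis, and conditional Jensen applies as above. ∎

*Effect 2.* This is the configuration of Tartar (1993). Two fair steps lead to the uniform law on $(\pm1,\pm1)$. Then repeat the fair splits

$$(1,1)\to(1,3)\text{ or }(1,-1),\qquad (1,-1)\to(3,-1)\text{ or }(-1,-1),$$

together with their negatives. The mass on the inner square halves in each round, and by symmetry the limit is uniform on the four stated points. Apply Theorem 1. ∎

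### A.3 Proof of Theorem 2

**The bound.** Put $\mu_{ij}=\mathbb Er_X^ir_Y^j$, $C=25/17$, $\beta=\mu_{31}/\mu_{40}$ and $\beta'=\mu_{13}/\mu_{04}$. Inequality (5) says that $\mathbb Eg(r_X,r_Y)\ge0$ for

$$g=\beta^2x^4-2\beta x^3y+Cx^2y^2-2\beta'xy^3+\beta'^2y^4.$$

If $\beta\beta'=0$, then (5) follows from Cauchy–Schwarz. Otherwise, multiplying $r_X$ by $s\neq0$ leaves (5) unchanged and maps $(\beta,\beta')$ to $(\beta/s,s\beta')$. So assume $\beta>0$ and $\beta'=\pm\beta$. If $\beta'=-\beta$, then

$$g=(\beta(x^2-y^2)-xy)^2+(2\beta^2+C-1)x^2y^2\ge0.$$

Let $\beta'=\beta$. We use Burkholder's function for exponent four, in the form

$$u(x,y)=\begin{cases}x^4-2x^3y,&|x|\ge|y|,\\ y^4-2xy^3,&|x|\le|y|.\end{cases}$$

For fixed $y\ge0$, it is continuous in $x$ and has slope $-2y^3$ on $[-y,y]$. Outside this interval, $u_{xx}=12x(x-y)\ge0$. The outer slopes at $-y$ and $y$ are $-10y^3$ and $-2y^3$. So $u$ is convex in $x$, and by its symmetries it is separately convex. Effect 1 and Theorem 1 give $\mathbb Eu(r_X,r_Y)\ge0$.

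It suffices to find $\lambda\ge0$ with $g\ge\lambda u$. By symmetry and homogeneity, this means

$$\phi(k):=\beta^2(1+k^4)-2\beta(k+k^3)+Ck^2\ \ge\ \lambda(1-2k)\qquad(|k|\le1).$$

We have

$$\phi=(\beta(1+k^2)-k)^2+(\tfrac8{17}-2\beta^2)k^2.$$

So $\lambda=0$ works if $\beta^2\le4/17$. It also works if $\beta\ge2$, since then the first square is at least $(2\beta-1)^2k^2\ge2\beta^2k^2$.

In the remaining case $0.48<\beta<2$, and $\lambda=(7\beta-\beta^2-2C)/4$ is positive. Expanding at $k=1/2$ gives

$$\phi(k)-\lambda(1-2k)=\tfrac{17}{16}\left(\beta-\tfrac{10}{17}\right)^2+\left(k-\tfrac12\right)^2R,$$

$$R=\left(\beta(k+\tfrac12)-1\right)^2+\tfrac12(\beta-1)^2-\tfrac1{34}.$$

If $R\ge0$, we are done. If $R<0$, then $|\beta-1|<1/4$ and $\beta(k+\frac12)>3/4$, so $0<k\le1$. The second term is then at least $-1/136$, while the first exceeds $1/40$. This proves (5).

**Sharpness.** Fix $q>1$ and put $k=q/(1+q^2)$. From a point $(r,r)$ with $r>0$, one round consists of two centered splits:

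- move to $(kr,r)$ and stop, or move to $(qr,r)$;
- from there, move to $(qr,kqr)$ and stop, or move to $(qr,qr)$.

The three outcomes have probabilities $w$, $w/q$ and $q^{-4}$, where $w=(q-1)/(q-k)$.

Start from the uniform law on $(\pm1,\pm1)$ and run $m$ rounds from $(1,1)$. Every quartic form $F$ then has expectation

$$\tfrac14mw\,[F(k,1)+q^3F(1,k)]+O(1)\qquad(m\to\infty).$$

Let $m\to\infty$ and then $q\downarrow1$. The ratios $\mu_{40}:\mu_{31}:\mu_{22}:\mu_{13}:\mu_{04}$ tend to $17:10:8:10:17$. The left side of (5) therefore tends to $2\cdot10^2/(17\cdot8)=25/17$. Theorem 1 with $p=4$ and $B=0$ transfers this to simple SCMs. ∎

### A.4 Proof of Theorem 3

Put $\psi(Z)=\theta(1-G/\mathbb EG)$ and $\sigma=\frac12\inf h_Y$. Take $V\sim N(0,\sigma^2)$ independent of the independent standard normals $Z,T$, and set $U=\psi(Z)V/\sigma^2$. Let $Q_\theta$ be the law of $(X,Y,Z,T)$ under

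$$X=aZ+U+\tilde h_X(Z)N_X,\qquad Y=bZ+V+\tilde h_Y(Z)N_Y, \tag{7}$$

where $\tilde h_X^2=h_X^2+\theta-\psi^2/\sigma^2$ and $\tilde h_Y^2=h_Y^2+\theta-\sigma^2$. For small $\theta$, these scale functions are simple and $Q_\theta$ satisfies (6) strictly.

Steps 1–3 show that, for every $n$ and every test $\varphi$,

$$\mathbb E_{Q_\theta}\varphi\le\sup_{\mathcal H}\mathbb E\varphi. \tag{8}$$

We use the following fact twice. In (7), set $U=u$, $V=v$ and $Z=z+\eta N$, with $\eta>0$ fixed. The law of $(X,Y,Z)$ is then Lipschitz in $(u,v,z)$ for total variation, with a constant $C_\eta$. To see this, couple the two values of $Z$ and then compare Gaussians with equal variances.

**Step 1: Discretization.** Replace $V$ by its conditional expectation $V'$ on a finite partition of its range. Likewise replace $(Z,\psi(Z))$ by its conditional expectation $(Z',\psi')$ on a finite partition of the range of $Z$. Put $U'=\psi'V'/\sigma^2$. Since $\mathbb E\psi=0$,

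$$\mathbb EV'=0,\qquad \mathbb E[(U',Z')\mid V']=0.$$

Let $Q'$ be the law obtained by using $(U',V',Z'+\eta N)$ in (7). Refine the partitions and then let $\eta\to0$. Then $Q'\to Q_\theta$ in $W_8$ and in total variation.

For total variation, the first limit follows from the fact above. For the second, replacing $\psi(Z)$ by $\psi(Z+\eta N)$ in $U$ costs $O(\eta)$. The remaining distance is that between $N(0,1+\eta^2)$ and $N(0,1)$. It therefore suffices to prove (8) for a fixed $Q'$ that satisfies (6) strictly.

**Step 2: Hiding $V'$ in $T$.** For each value $v$ of $V'$, draw independent standard normal numbers $\omega_{v,1},\dots,\omega_{v,K}$ and regard them as parameters. Set $T'=\pm\omega_{V',J}$, with an independent uniform index $J$ and fair sign. For almost every $\omega$, the variable $T'$ is centered, determines $V'$, and satisfies $\mathbb E[(U',Z')\mid T']=0$.

Let $Q_{\omega,\zeta}$ be $Q'$ with $T$ replaced by $T'+\zeta N_T$. In $n$ observations, the indices $J$ are distinct except with probability at most $n^2/K$. Given distinct indices, and averaging over $\omega$, the values of $T'$ are independent standard normal and independent of the other observed variables. Hence

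$$\limsup_{\zeta\to0}\left|\mathbb E_\omega\mathbb E_{Q_{\omega,\zeta}}\varphi-\mathbb E_{Q'}\varphi\right|\le n^2/K. \tag{9}$$

Call $\omega$ good if $Q_{\omega,0}$ satisfies (6) strictly. By the law of large numbers, this has probability tending to one as $K\to\infty$.

**Step 3: Realization in $\mathcal H$.** Fix a good $\omega$. When all directions are allowed, every centered finitely supported law is a tree law: reveal the atom by binary questions and follow the conditional mean. Lemma 2 with $p=8$ thus gives two blocks.

- The first has no input, and its output $(\tilde V,\tilde T)$ approximates $(V',T')$ within $\delta'$.
- The second, on input $T'$, has output $\Psi(T')$ approximating $(U',Z')$ within $\delta$.

Define

$$T=\tilde T+\zeta N_T,\qquad(\tilde U,\tilde Z)=\Psi(T),\qquad Z=\tilde Z+\eta N,$$

and define $X,Y$ by (7) with $\tilde U,\tilde V$. This is a simple SCM with the drivers required by Assumption 1.

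Removing the nonadjacent nodes $Z,T$ separates $X$ and the second block from $Y$ and the first block. A path crossing between these sides at $Z$ uses the edge $Z\to Y$. A path crossing at $T$ uses an edge from $T$ into the second block. The crossing node is never a collider, so d-separation holds in the full graph.

Replacing $\tilde T$ by $T'$ in the equation for $T$ costs at most $\delta'/\zeta$ in total variation. By item 3 of Lemma 2 and the fact above, the distance of the observed law from $Q_{\omega,\zeta}$ is at most

$$\delta'/\zeta+C'_\eta(\delta+L_\delta\zeta+\delta').$$

Let $\delta'\to0$, then $\zeta\to0$, then $\delta\to0$. The bound vanishes. The laws also tend to $Q_{\omega,0}$ in $W_8$, so they eventually lie in $\mathcal H$. Therefore

$$\limsup_{\zeta\to0}\mathbb E_{Q_{\omega,\zeta}}\varphi\le\sup_{\mathcal H}\mathbb E\varphi.$$

Average over $\omega$ using the reverse Fatou lemma, apply (9), and let $K\to\infty$. This proves (8).

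**Step 4: The envelope.** The pair $(Z,T)$ has the same law under $P_\theta$ and $Q_\theta$. Given $(Z,T)$, the pair $(x,y)=(X-aZ,Y-bZ)$ is centered Gaussian under both, with the same variances. The covariances differ by $\theta G/\mathbb EG$. Since the scales are bounded above and below, the log likelihood ratio is

$$\ell=\log\frac{dP_\theta}{dQ_\theta}=\frac{\theta xy}{\mathbb EG}+O(\theta^2)(1+x^2+y^2).$$

Under $Q_\theta$, we have $\mathbb E\ell^2=\theta^2/\mathbb EG+O(\theta^3)$. The identity $\mathbb Ee^\ell=1$ then gives $\mathbb E\ell=-\frac12\mathbb E\ell^2+O(\theta^3)$.

For $\theta=s/\sqrt n$, Lyapunov's theorem shows that the sample log likelihood ratio converges under $Q_\theta$ to $N(-\nu/2,\nu)$, where $\nu=s^2/\mathbb EG$. By (8), the tests have asymptotic level $\alpha$ under $Q_\theta$. The Neyman–Pearson lemma and Le Cam's third lemma bound their power by $\Phi(\sqrt\nu-z_{1-\alpha})$.

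**Step 5: Attainment.** On $\mathcal H$, Effect 1 and Theorem 1 with $f=\pm xy$ give $\mathbb Er_Xr_Y=0$. With $W=(Z,T)^\top$,

$$\sum\hat r_X\hat r_Y=\sum r_Xr_Y-\Big(\sum r_XW\Big)^{\!\top}\Big(\sum WW^\top\Big)^{-1}\sum r_YW.$$

By (6), the last term is uniformly $O_P(1)$, and $n^{-1}\sum\hat r_X^2\hat r_Y^2$ is uniformly consistent for $\mathbb Er_X^2r_Y^2$. Lyapunov's theorem gives the level. Under $P_\theta$, the product $r_Xr_Y$ has mean $\theta$ and variance tending to $\mathbb EG$, which gives the stated power. ∎

### A.5 Proof of Theorem 4

**(a)** Inequality (4) with $f=\pm x_ix_jx_k$, for distinct indices, puts the third-moment tensor in $\mathcal T$.

To fill a neighbourhood of zero, take for every pair $(i,j)$, including $i=j$, an independent copy of

$$A\sim N(0,s^2),\qquad A'=s\sqrt{1+\beta_{ij}\sin(A/s)}\,N,\qquad|\beta_{ij}|<1.$$

Add $A$ to $\varepsilon_j$ and $A'$ to $\varepsilon_i$. The second moments of $(A,A')$ do not depend on $\beta_{ij}$, and its only nonzero third moment is $\mathbb EAA'^2=s^3\beta_{ij}e^{-1/2}$. Third moments add over independent centered summands, so the entries $(i,i,j)$ vary freely near zero. For small $s$, independent Gaussian noise brings the variances to the prescribed values.

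Suppose $B'$ is compatible. The coordinates of $(I-B')\mathbf X$ are uncorrelated, so $B'$ is given by successive regression in some order. This leaves at most $d!$ candidates, all determined by the covariance matrix.

For a candidate, write these coordinates as nonzero linear forms $\ell_i(\varepsilon)$. Compatibility requires $\mathbb E[\ell_i\ell_j\ell_k]=0$ for distinct $i,j,k$. This is a linear condition on $\mathcal T$. It holds identically only if the polynomial $\ell_i\ell_j\ell_k$ has degree at most one in each variable. Degrees add under multiplication, so the three forms must then have disjoint supports.

Suppose this holds for all triples. Since $d\ge3$, all $d$ supports are pairwise disjoint, and hence singletons. Row $i$ of $I-B'$ is then a multiple of row $\pi(i)$ of $I-B$, for a permutation $\pi$. This requires $(I-B)_{\pi(i),i}\ne0$ for every $i$. Acyclicity forces $\pi$ to be the identity, and the unit diagonals give $B'=B$. Every other candidate is therefore compatible only within a proper subspace of $\mathcal T$.

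**(b)** In either order, the standardized residual pair is an orthogonal transform of the whitened vector. Its density is $\gamma+\chi$, where $\gamma$ is the standard normal density and $|\chi|\le\delta$. The function $\chi$ is supported in $K=[-R,R]^2$ and is orthogonal to $1,x,y,xy$.

By mollification, it suffices to check (4) for smooth, Lipschitz, separately convex $f$ with bounded second derivatives. Let $\gamma_t$ be the $N(0,tI)$ density. The heat equation and $\Delta f\ge0$ give

$$\int f\gamma-f(0)=\frac12\int_0^1\!\!\int\gamma_t\,\Delta f\,dt\ \ge\ c_R\int_K\Delta f$$

for some $c_R>0$.

Let $\Pi_x$ and $\Pi_y$ be the $L^2[-R,R]$ projections onto affine functions of $x$ and of $y$. Each is bounded on $L^1$, and Taylor's formula gives $\|u-\Pi u\|_1\le C\|u''\|_1$. Since $I-\Pi_x\Pi_y=(I-\Pi_x)+\Pi_x(I-\Pi_y)$,

$$\left|\int f\chi\right|=\left|\int_K(f-\Pi_x\Pi_yf)\chi\right|\le\delta C_R\int_K(|f_{xx}|+|f_{yy}|)=\delta C_R\int_K\Delta f.$$

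Thus (4) holds for $\delta=c_R/C_R$. Rescaling the coordinates preserves separate convexity, so both orders are compatible. ∎
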